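# Localizing the gap of the standard linearization in multilinear 0–1 optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim, Crama and Rodríguez-Heck showed that the standard linearization solves all multilinear 0–1 problems with a given sign pattern exactly when the associated signed hypergraph has no negative special cycle. We prove that this criterion holds monomial by monomial, in every signed hypergraph. Call *core* the set of monomials lying on negative special cycles. Suppose that a set $K$ of monomials is convexified exactly, while the others receive only their standard inequalities. The resulting relaxation is exact for all objective functions with the given sign pattern if and only if $K$ contains the core. This yields a structural property of all facets of all multilinear polytopes. We also reduce the whole problem, in polynomial time, to problems on subsets of its core, although membership in the core is NP-complete. Finally, the same method localizes the integrality and total dual integrality theorems for balanced matrices, so that they apply to covering, packing and partitioning systems with an arbitrary $0,\pm1$ matrix.

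**Keywords:** multilinear 0–1 optimization, standard linearization, signed hypergraph, concave envelope, balanced matrix

## 1 Introduction

Let $H=(V,E)$ be a hypergraph with $n$ vertices and $m$ edges, each of cardinality at least two. This article deals with the NP-hard problem

$$\max_{x\in\{0,1\}^V} f(x)=\sum_{i\in V}c_ix_i+\sum_{e\in E}a_e\prod_{i\in e}x_i, \tag{1}$$

where all $a_e$ are nonzero. Methods based on linear programming usually start from the *standard linearization* [20]. A variable $y_e$ takes the place of each monomial and is subject to the *standard inequalities*

$$y_e\le x_i\quad(i\in e),\qquad y_e\ge\sum_{i\in e}x_i-|e|+1,\qquad y_e\ge0. \tag{2}$$

Two lines of research explain when this relaxation, or a stronger one, is exact. The first disregards the coefficients and restricts the hypergraph. It has produced descriptions of the convex hull for Berge-acyclic and $\gamma$-acyclic hypergraphs [5, 12], extended formulations for $\beta$-acyclic and $\alpha$-acyclic hypergraphs [14, 16], and tractable classes defined by width parameters or elimination orders [4, 7, 15].

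The second takes the signs of the $a_e$ into account. Building on [10, 22] and on the theory of balanced matrices [8], Buchheim, Crama and Rodríguez-Heck [5] proved that (2) suffices for a sign pattern precisely when there is no negative special cycle. This is a statement about the instance as a whole. As soon as one such cycle is present, it no longer says which monomials are responsible for the gap.

We determine these monomials for every hypergraph and every sign pattern. They are exactly the ones that lie on a negative special cycle, and we call their set the *core*. For every other monomial the standard inequalities suffice, however difficult the rest of the instance is (Theorem 1). As a consequence, the structural assumptions in the known convex hull theorems only have to be imposed on the core.

We then show that Problem (1) reduces in polynomial time to problems on subsets of the core, without the core being known (Theorem 2). Lastly, we prove the corresponding result for arbitrary $0,\pm1$ matrices (Theorem 3). It contains the classical integrality theorems for balanced matrices [1, 8, 19], which our proofs do not use.

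## 2 Definitions and statement of the main results

For $u\in\{0,1\}^V$ and $T\subseteq V$, we write $u(T)=\prod_{i\in T}u_i$. For $K\subseteq E$, we let $f_K$ be obtained from $f$ by deleting the nonlinear monomials outside $K$. We put $L_f(x,y)=\sum_i c_ix_i+\sum_e a_ey_e$.

**Definition 1.** For $K\subseteq E$, the *multilinear polytope* $\mathrm{MP}(K)$ is the convex hull of the points $(u,(u(e))_{e\in K})$ with $u\in\{0,1\}^V$. The polytope $P_H(K)$ consists of all $(x,y)\in[0,1]^V\times\mathbb R^E$ such that $(x,(y_e)_{e\in K})\in\mathrm{MP}(K)$ and (2) holds for every $e\notin K$.

Thus $P_H(\emptyset)$ is the standard linearization, and $P_H(E)=\mathrm{MP}(E)$.

**Definition 2.** A *signed hypergraph* $H(s)$ is given by a *sign pattern* $s\in\{-1,1\}^E$. The sign pattern of $f$ is $s_e=\operatorname{sgn}(a_e)$. For $x\in[0,1]^V$, the most favorable value of $y_e$ allowed by (2) is

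$$b_e(x)=\begin{cases}\min_{i\in e}x_i&\text{if } s_e=1,\\ \max\{0,\ \sum_{i\in e}x_i-|e|+1\}&\text{if } s_e=-1.\end{cases}$$

**Definition 3.** Consider a sequence $(i_0,e_1,i_1,\dots,e_p,i_p)$ with distinct edges, such that $e_k\cap\{i_0,\dots,i_p\}=\{i_{k-1},i_k\}$ for all $k$. It is a *special path* if $p\ge1$ and its vertices are distinct. It is a *special cycle* if $p\ge2$ and its vertices are distinct except that $i_0=i_p$. It is *negative* if it has an odd number of negative edges, and *positive* otherwise. The *core* of $H(s)$ is the set of edges that lie on some negative special cycle.

As in [5], cycles of length two are allowed.

**Definition 4.** For a probability distribution $\lambda$ on $\{0,1\}^V$, the *mean* is $\sum_u\lambda_uu$, and $\lambda[T]=\sum_u\lambda_uu(T)$. The *concave envelope* $\operatorname{cav}f(x)$ is the maximum of $\sum_u\lambda_uf(u)$ over all distributions with mean $x$.

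Our main result, proved in Section 3, is the following.

**Theorem 1.** *For every signed hypergraph $H(s)$ and every $K\subseteq E$, the following are equivalent:*

*(a) For every $f$ with sign pattern $s$, all vertices of $P_H(K)$ that maximize $L_f$ are integer.*

*(b) For every $f$ with sign pattern $s$ and every $x\in[0,1]^V$,*
$$\operatorname{cav}f(x)=\operatorname{cav}f_K(x)+\sum_{e\notin K}a_eb_e(x).$$

*(c) $K$ contains the core of $H(s)$.*

*(d) For every distribution $\lambda$, there is a distribution $\lambda'$ with the same mean $x$ such that $s_e\lambda'[e]\ge s_e\lambda[e]$ for all $e\in E$, and $\lambda'[e]=b_e(x)$ for all $e\notin K$.*

**Remark 1.** In a graph, the core is the union of the blocks that contain a negative cycle, and Theorem 1 can be obtained by decomposing at cut vertices. No such decomposition is available for hypergraphs.

For example, take a bipartite graph $G$ and replace each vertex $i$ by a set $V_i$ of three vertices. Introduce as negative edges the three pairs in each $V_i$, and the sets $V_i\cup V_j$ for all edges $ij$ of $G$. A special cycle through a large edge either has length two, or uses at most one vertex of each $V_i$ and follows a cycle of $G$. In both cases it is positive. The core therefore consists of disjoint triangles, and convexifying each triangle closes the entire gap. Yet the hypergraph may have no cut vertex, arbitrarily long $\beta$-cycles, and linear incidence treewidth.

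Every inequality has a sign pattern of its own. Theorem 1 therefore also gives information on multilinear polytopes when no signs are prescribed.

**Corollary 1.** *Let $\sum_ic_ix_i+\sum_ea_ey_e\le\gamma$ define a facet of $\mathrm{MP}(E)$, and assume that it is not a multiple of a standard inequality. Give each edge of $E'=\{e:a_e\ne0\}$ the sign of its coefficient. Then every edge of $E'$ lies on a negative special cycle of $(V,E')$.*

*Proof.* Suppose that $e\in E'$ lies on no such cycle. By Theorem 1 applied to $(V,E')$, the inequality is implied by a linear description of $\mathrm{MP}(E'\setminus\{e\})$ together with the standard inequalities for $e$. In a nonnegative combination proving this, one of the latter has a positive multiplier, because $a_e\neq0$. The monomials are linearly independent functions, so $\mathrm{MP}(E)$ is full-dimensional. A facet-defining inequality must then be a multiple of that standard inequality. □

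**Corollary 2.** *Let $K$ contain the core of $H(s)$. For all $f$ with sign pattern $s$, the optimal value of (1) is given by*

*(i) the flower relaxation of $H$, if $(V,K)$ is $\gamma$-acyclic;*

*(ii) the complete edge relaxation of $H$, if $(V,K)$ is $\alpha$-acyclic;*

*(iii) a linear program of polynomial size whose constraints depend only on $H$ and $K$, if $(V,K)$ is $\beta$-acyclic or has bounded incidence treewidth.*

*Proof.* The flower relaxation describes the multilinear polytope of a $\gamma$-acyclic hypergraph [12]. The complete edge relaxation is an extension of the multilinear polytope of an $\alpha$-acyclic hypergraph [16]. Both imply (2), and both, when written for $H$, imply their counterpart for $(V,K)$. Hence they project into $P_H(K)$. In case (iii), $\mathrm{MP}(K)$ has an extended formulation of polynomial size [7, 14], and so does $P_H(K)$. Now apply Theorem 1. □

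The theorem can also split the core itself. Given a partition $E_1,\dots,E_q$ of $E$, call a vertex *shared* if it belongs to edges of different parts. A *link* is a special path within one part whose two ends are shared.

**Corollary 3.** *Assume that all links are positive, or that $q=2$ and all links are negative. Then $\operatorname{cav}f=\sum_k\operatorname{cav}f_{E_k}$ for every $f$ with sign pattern $s$ and $c=0$.*

*Proof.* Give each part its own copy of every shared vertex that it uses, and join the copies of each vertex by a new positive edge. The new edges are disjoint. A special cycle through one of them therefore alternates between new edges and links, and the number of links is even when $q=2$. So the new edges are outside the core.

Given $x$, choose an optimal distribution for each part, take their product, and apply Theorem 1(d) with $K$ the set of old edges. The copies of a vertex have the same mean, and their product attains its upper bound, so they are equal almost surely. This proves $\operatorname{cav}f(x)\ge\sum_k\operatorname{cav}f_{E_k}(x)$. The reverse inequality always holds. □

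We do not know whether it suffices, in Corollary 3, that no negative special cycle has edges in two parts.

For $K=\emptyset$, condition (c) can be tested in polynomial time through the recognition of balanced matrices [5, 9]. In general the test is hard, but this does not prevent an algorithmic use of Theorem 1.

**Theorem 2.**

*(i) Deciding whether a given edge belongs to the core is NP-complete, even if all edges have at most four vertices and only one edge is negative.*

*(ii) Problem (1) with integer coefficients can be solved in polynomial time, given an oracle that maximizes $f_K(x)+p^\top x$ over $\{0,1\}^V$ for rational $p$. The oracle is only called on subsets $K$ of the core, and the core is not part of the input.*

**Corollary 4.** *For fixed $k$, Problem (1) is solvable in polynomial time when the core is $\beta$-acyclic or has incidence treewidth at most $k$. The same holds when each connected component of the core has a set of at most $k$ vertices meeting the vertex sets of all its negative special cycles.*

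*Proof.* All three properties pass to subsets of the core. For the first two, polynomial-time oracles are given in [11] and [7].

For the third, treat each component separately. Try all sets of at most $k$ vertices, and solve the standard linearization for each assignment of these vertices. For a set meeting all negative special cycles, the restricted polynomials have an empty core, so all the optimal vertices found are integer. For any set with this outcome, the best of these solutions is optimal. □

Our last result concerns a matrix $M$ with entries in $\{-1,0,1\}$. Let $\nu_r$ be the number of negative entries of row $M_r$. Assign to each row one of the constraints

$$M_rx\ge1-\nu_r,\qquad M_rx\le1-\nu_r,\qquad M_rx=1-\nu_r .$$

Let $Q(M)$ be the set of solutions with $0\le x\le1$, and let $Q_I(M)$ be the convex hull of its integer points. A *hole* is a square submatrix whose nonzero entries, two in each row and column, form a single cycle. It is *unbalanced* if its entries sum to $2$ modulo $4$. Equivalently, an odd number of its rows have two equal nonzero entries.

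**Theorem 3.** *Let $M_0$ consist of the rows of $M$ that occur in some unbalanced hole. Then*
$$Q_I(M)=Q_I(M_0)\cap Q(M).$$
*Moreover, appending the remaining rows to a totally dual integral description of $Q_I(M_0)$ gives a totally dual integral system.*

**Remark 2.** Theorem 1 is not obtained by applying Theorem 3 to the matrix $M_{H(s)}$ of [5]. Take positive edges $\{1,2,3\}$ and $\{2,3\}$ and a negative edge $\{1,2\}$. Then $\{2,3\}$ is outside the core, although its two rows lie in an unbalanced hole of that matrix.

For $K=\emptyset$, the equivalence of (a) and (c) in Theorem 1 is due to Buchheim, Crama and Rodríguez-Heck [5]. For empty $M_0$, Theorem 3 is due to Conforti and Cornuéjols [8], following Berge [1] and Fulkerson, Hoffman and Oppenheim [19] in the $0,1$ case. Earlier results on adding envelopes or gluing polytopes rest on geometric conditions [23, 24], or on pieces that meet in a complete hypergraph [13].

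The proofs draw on two classical ideas. One is to repair a bicoloring vertex by vertex until it succeeds or exhibits an odd cycle; compare Fournier and Las Vergnas [18] and Cameron and Edmonds [6]. The other is to improve a coloring two classes at a time, as in Berge's work on balanced hypergraphs [2]. The point here is that the cycle exhibited is special and passes through the edge being repaired, whatever other negative cycles exist.

## 3 Proof of the main theorem

We prove the implications (d) ⇒ (a) ⇒ (b) ⇒ (c) ⇒ (d), one in each proposition. The last one requires most of the work.

**Proposition 1.** *Condition (d) implies condition (a).*

*Proof.* Let $(x,y)$ be an optimal vertex of $P_H(K)$. There is a distribution $\lambda$ with mean $x$ and $\lambda[e]=y_e$ for $e\in K$. Take $\lambda'$ as in (d) and put $y'_e=\lambda'[e]$.

Then $(x,y')\in\mathrm{MP}(E)\subseteq P_H(K)$. Moreover $s_ey'_e\ge s_ey_e$ for every edge; for $e\notin K$ this follows from the definition of $b_e$. Since all $a_e$ are nonzero, optimality gives $y'=y$. The vertex $(x,y)$ is thus a convex combination of integer points of $P_H(K)$, so it is integer. □

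**Proposition 2.** *Condition (a) implies condition (b).*

*Proof.* The right-hand side in (b) equals $\max\{L_f(x,y):(x,y)\in P_H(K)\}$ for the given $x$, and this is at least $\operatorname{cav}f(x)$. Suppose that it is larger at some $\hat x$.

The function $\operatorname{cav}f$ is polyhedral, so there is an affine function $p^\top x+\gamma$ that majorizes it on the cube and agrees with it at $\hat x$. The polynomial $f(x)-p^\top x$ has sign pattern $s$ and is at most $\gamma$ at all binary points. Its linearized form exceeds $\gamma$ somewhere on $P_H(K)$, contradicting (a). □

The next proof uses the half-integral point of [5].

**Proposition 3.** *Condition (b) implies condition (c).*

*Proof.* Let $C$ be a negative special cycle containing an edge $e_0\notin K$. Let $\hat x$ equal $\frac12$ on the vertices of $C$ and $1$ elsewhere.

For a distribution $\lambda$ with mean $\hat x$ and an edge $e$ of $C$, we have $s_e\lambda[e]\le s_eb_e(\hat x)$. For positive $e$, equality holds exactly when the two vertices of $C$ in $e$ almost surely take equal values. For negative $e$, it holds exactly when they almost surely take different values.

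Since $C$ is negative, equality cannot hold on all its edges. It can hold on all edges but $e_0$: assign values along the remaining path as required, and mix this assignment equally with the one obtained by complementing the vertices of $C$.

Hence the identity in (b) fails at $\hat x$ for the polynomial $\sum_{e\in C}s_e\prod_{i\in e}x_i$. By continuity it still fails when each other edge gets the coefficient $\varepsilon s_e$, for small $\varepsilon>0$. □

We prepare the last implication with three lemmas. The first is stated abstractly, because it is used again in Section 5.

**Lemma 1.** *Let $A$ and $B$ be disjoint nonempty subsets of a finite set $D$, and let $(D_g)$ be a finite family of subsets of $D$. For each index $g$, let some subsets of $D_g$, other than $\emptyset$ and $D_g$, be declared bad for $g$. Then one of the following exists:*

*(i) a set $S$ with $A\subseteq S\subseteq D\setminus B$ such that, for every $g$, the set $S\cap D_g$ is not bad for $g$;*

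*(ii) a sequence $(i_0,g_1,i_1,\dots,g_p,i_p)$ of distinct elements and distinct indices, with $i_0\in A$, $i_p\in B$ and $i_1,\dots,i_{p-1}\notin A\cup B$, such that for every $k$:*

- *$D_{g_k}\cap\{i_0,\dots,i_p\}=\{i_{k-1},i_k\}$;*
- *some set that is bad for $g_k$ contains $i_{k-1}$ but not $i_k$.*

*It can be found in polynomial time if badness can be tested in polynomial time.*

*Proof.* Start from $S_0=A$. As long as $S_{t-1}$ avoids $B$ and there is an index $g(t)$ for which $S_{t-1}\cap D_{g(t)}$ is bad, obtain $S_t$ by adding one element of $D_{g(t)}\setminus S_{t-1}$. Such an element exists because bad sets are proper subsets. Let $S$ be the final set. If it avoids $B$, we have (i).

Otherwise, build a digraph on $S$. For each step $t$, draw an arc with label $t$ from every element of $D_{g(t)}\cap S_{t-1}$ to every element of $D_{g(t)}\cap(S\setminus S_{t-1})$. All arcs go from earlier elements to later ones. Since bad sets are nonempty, each added element has an entering arc. There is therefore a directed path from $A$ to $B$. Let $i_0,\dots,i_p$ be a shortest one. Its inner elements lie outside $A\cup B$.

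Let $t$ be the label of the arc from $i_{k-1}$ to $i_k$, and put $g_k=g(t)$. Then $i_0,\dots,i_{k-1}$ belong to $S_{t-1}$, and $i_k,\dots,i_p$ do not. If $D_{g_k}$ contained some $i_l$ with $l<k-1$, there would be an arc from $i_l$ to $i_k$. If it contained some $i_l$ with $l>k$, there would be an arc from $i_{k-1}$ to $i_l$. Either arc would shorten the path.

This proves the first property, which also shows that the $g_k$ are distinct. The bad set $S_{t-1}\cap D_{g_k}$ gives the second. □

Let $u,v\in\{0,1\}^V$ and $D=\{i:u_i\ne v_i\}$. *Swapping* a set $S\subseteq D$ means exchanging $u_i$ and $v_i$ for all $i\in S$. This changes neither $D$ nor $u+v$. We call an edge $e$ *settled* for the pair $(u,v)$ if one of the following holds:

- $|e\cap D|\le1$;
- $e$ is positive and $u$ is constant on $e\cap D$;
- $e$ is negative and $u$ is not constant on $e\cap D$.

**Lemma 2.** *Given $K\subseteq E$ and $u,v\in\{0,1\}^V$, one can find in polynomial time either a negative special cycle containing an edge outside $K$, or a pair $(u',v')$ obtained by swapping, for which all edges outside $K$ are settled and*

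$$s_e\big(u'(e)+v'(e)\big)\ge s_e\big(u(e)+v(e)\big)\qquad\text{for all } e\in E. \tag{3}$$

*Proof.* If $|e\cap D|\le1$, swapping does not affect $u(e)+v(e)$. Otherwise this sum equals $u(e\setminus D)$ when $u$ is constant on $e\cap D$, and it equals $0$ when $u$ is not. Therefore (3) holds whenever all settled edges remain settled. It suffices to show how to settle one more edge $e_0\notin K$ while keeping the settled edges settled, or else to find a negative special cycle through $e_0$.

Apply Lemma 1 to the sets $D_g=g\cap D$, where $g$ ranges over the settled edges. Declare $T\subseteq D_g$ bad if swapping $T$ makes $g$ unsettled. The sets $\emptyset$ and $D_g$ are not bad. If $g$ is positive, then $u$ is constant on $D_g$. If $g$ is negative and $T$ is bad, then $u$ becomes constant on $D_g$ after being complemented on $T$. So, for every bad set $T$ and all $i\in T$, $j\in D_g\setminus T$,

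$$u_i\ne u_j\iff g\text{ is negative}. \tag{4}$$

If $e_0$ is negative, then $u$ is constant on $e_0\cap D$, and we let $A$ consist of one vertex of this set. If $e_0$ is positive, we let $A=\{i\in e_0\cap D:u_i=0\}$. In both cases we put $B=(e_0\cap D)\setminus A$. Since $e_0$ is unsettled, $A$ and $B$ are nonempty.

In outcome (i) of Lemma 1, we have $S\cap e_0=A$. Swapping $S$ therefore settles $e_0$ and unsettles no edge.

In outcome (ii), we obtain a special path of settled edges that meets $e_0$ exactly in its two ends. Together with $e_0$ it forms a special cycle. By (4), the path has an even number of negative edges if and only if $u_{i_0}=u_{i_p}$. By the choice of $A$ and $B$, this equality holds if and only if $e_0$ is negative. The cycle is therefore negative. □

To pass from pairs to distributions, we measure how far a distribution $\lambda$ with mean $x$ is from satisfying (d). Put

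$$\Delta(\lambda)=\sum_{\substack{e\notin K\\ s_e=-1}}\big(\lambda[e]-b_e(x)\big)+\sum_{\substack{e\notin K\\ s_e=1}}\ \sum_{\{i,j\}\subseteq e}\big(\min\{x_i,x_j\}-\lambda[\{i,j\}]\big).$$

There are at most $mn^2$ terms, each between $0$ and $1$. If $e$ is positive and $i$ minimizes $x_i$ over $e$, the union bound gives $x_i-\lambda[e]\le\sum_{j\in e\setminus\{i\}}(x_i-\lambda[\{i,j\}])$. Hence

$$\sum_{e\notin K}\big|\lambda[e]-b_e(x)\big|\le\Delta(\lambda). \tag{5}$$

**Lemma 3.** *Let $\lambda$ be supported on $\sigma$ points, with $\Delta(\lambda)>0$. One can find either a negative special cycle containing an edge outside $K$, or a distribution $\lambda'$ with the same mean such that $s_e\lambda'[e]\ge s_e\lambda[e]$ for all $e\in E$ and*

$$\Delta(\lambda')\le\Big(1-\frac1{\sigma mn^3}\Big)\Delta(\lambda).$$

*The support of $\lambda'$ has at most two new points. For rational $\lambda$, the construction takes polynomial time.*

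*Proof.* Let $\delta\ge\Delta(\lambda)/(mn^2)$ be the largest term of $\Delta(\lambda)$. We first select two points $u,v$, each of probability at least $\delta/(n\sigma)$.

Suppose that the term belongs to a negative edge $e$. Let $\zeta$ be the number of zeros that a random point has in $e$. Since $\Pr(\zeta=0)=1-\mathbb E\zeta+\mathbb E(\zeta-1)^+$ and $b_e(x)=\max\{0,1-\mathbb E\zeta\}$, we get

$$\delta=\min\{\Pr(\zeta=0),\ \mathbb E(\zeta-1)^+\}.$$

Thus $\Pr(\zeta=0)\ge\delta$ and $\Pr(\zeta\ge2)\ge\delta/n$. Let $u$ and $v$ be most likely points of these two events. Then $u(e)+v(e)=1$, and this sum drops to $0$ once $e$ is settled.

Suppose instead that the term belongs to a pair $\{i,j\}$ in a positive edge $e$. Then $\delta$ is the smaller of the probabilities of the values $(1,0)$ and $(0,1)$ on $(i,j)$. Let $u$ and $v$ be most likely points of these two events. Then $u_iu_j+v_iv_j=0$, and this sum rises to $1$ once $e$ is settled.

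Apply Lemma 2 to $(u,v)$. If it returns a pair $(u',v')$, move mass $\theta=\min\{\lambda_u,\lambda_v\}$ from $u$ to $u'$ and from $v$ to $v'$. The mean is unchanged, and (3) gives $s_e\lambda'[e]\ge s_e\lambda[e]$ for all $e$. In particular, the terms of $\Delta$ belonging to negative edges do not increase.

Consider the term of a pair $\{i,j\}$ in a positive edge outside $K$. If $i$ or $j$ lies outside $D$, the term is unchanged. Otherwise $u'_i=u'_j$, because the edge is settled. Then $u'_iu'_j+v'_iv'_j=1\ge u_iu_j+v_iv_j$, and the term does not increase.

Finally, the selected term decreases by $\theta\ge\Delta(\lambda)/(\sigma mn^3)$. □

**Proposition 4.** *Condition (c) implies condition (d).*

*Proof.* Consider the distributions $\lambda'$ that have the same mean as $\lambda$ and satisfy $s_e\lambda'[e]\ge s_e\lambda[e]$ for all $e$. They form a nonempty compact set, so one of them minimizes $\Delta$. By (c), Lemma 3 cannot return a cycle. The minimum is therefore $0$, and (5) completes the proof. □

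If all probabilities of $\lambda$ are multiples of $1/N$, the transfers preserve this property. So (d) can also be achieved by rearranging, coordinate by coordinate, any given list of $N$ binary vectors.

## 4 Proof of the algorithmic results

We prove the two parts of Theorem 2 separately.

**Proposition 5.** *Membership in the core is NP-complete, under the restrictions of Theorem 2(i).*

*Proof.* The problem is clearly in NP. We reduce from satisfiability, with a two-rail construction in the spirit of Bienstock [3]. Let the formula have variables $\xi_1,\dots,\xi_N$ and $J\ge1$ clauses.

The vertices are $p_0,\dots,p_N$, $q_0,\dots,q_N$, $r_1,\dots,r_J$, and two vertices $\ell^1,\ell^2$ for each literal $\ell$. Put $r_0=p_N$. For each $k$ and each $\ell\in\{\xi_k,\bar\xi_k\}$, introduce the edges

$$g_k=\{p_{k-1},\xi_k^1,\bar\xi_k^1\},\qquad g_\ell=\{q_{k-1},\ell^2,\bar\ell^1\},$$
$$h^1_\ell=\{\ell^1,p_k,\bar\ell^1,\bar\ell^2\},\qquad h^2_\ell=\{\ell^2,q_k,\bar\ell^1,\bar\ell^2\}.$$

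For each literal $\ell$ of clause $j$, introduce $d_{j\ell}=\{r_{j-1},r_j,\bar\ell^1,\bar\ell^2\}$. Finally, add $e=\{p_0,q_0\}$ and $e'=\{r_J,q_N\}$. Only $e'$ is negative. Thus $e$ is in the core exactly when a special cycle contains both $e$ and $e'$.

Given a satisfying assignment, let $\ell$ be the true literal of $\xi_k$. Take the paths $(p_{k-1},g_k,\ell^1,h^1_\ell,p_k)$ and $(q_{k-1},g_\ell,\ell^2,h^2_\ell,q_k)$ for all $k$. Add $e$, $e'$, and for each clause $j$ one edge $d_{j\ell}$ with $\ell$ true. The result is a special cycle.

Conversely, view a special cycle through $e$ and $e'$ as an induced cycle $C$ of the incidence graph. We follow it from $(p_0,e,q_0)$ in both directions. As long as the explored path omits $e'$, every unexplored node of $C$ other than $e'$ has at most one neighbor on this path.

Suppose that the ends have reached $p_{k-1}$ and $q_{k-1}$ along paths of the above form. The unused $h$-edges of the previous variable contain two explored vertices, so neither end can turn back. The next steps are forced as follows.

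1. From $p_{k-1}$, the cycle continues through $g_k$ to $\ell^1$, for some literal $\ell$ of $\xi_k$.
2. From $q_{k-1}$, it continues through $g_\ell$, because $\ell^1\in g_{\bar\ell}$. It then reaches $\ell^2$, because $\bar\ell^1\in g_k$.
3. The edge $g_{\bar\ell}$ and all edges containing both $\ell^1$ and $\ell^2$ are excluded. Hence the next edges are $h^1_\ell$ and $h^2_\ell$.
4. The vertices $\bar\ell^1,\bar\ell^2$ belong to both these edges, so they are not on $C$. The two ends reach $p_k$ and $q_k$.

Declare the selected literals true. The remainder of $C$ uses no literal vertex, and no edge containing a vertex of a true literal. To get from $r_0$ to $r_J$, it must use an edge $d_{j\ell}$ for every $j$. For this edge $\bar\ell$ is false, so clause $j$ is satisfied. □

For the second part we use two results on rational polytopes of known encoding complexity [21, Theorems 6.4.9 and 6.5.11]. Linear optimization and separation are polynomially equivalent. Given either oracle, a rational point of a polytope in $\mathbb R^d$ can be written in polyn omial time as a convex combination of at most $d+1$ vertices.

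**Proposition 6.** *An algorithm with the properties stated in Theorem 2(ii) exists.*

*Proof.* We maintain a subset $K$ of the core, initially empty. Each phase either solves (1) or enlarges $K$, so there are at most $m+1$ phases.

*Solving the relaxation.* Let $\Gamma=1+\sum_i|c_i|+\sum_e|a_e|$. Let $W$ be the convex hull of the points $(u,f_K(u))$ and $(u,-\Gamma)$, for binary $u$. The oracle allows linear optimization over $W$. We can therefore maximize $t+\sum_{e\notin K}a_ey_e$ subject to $(x,t)\in W$ and to (2) for $e\notin K$.

Let $(x^*,t^*,y^*)$ be optimal, with value $z$. Then $z\ge\max f$, $t^*=\operatorname{cav}f_K(x^*)$ and $y^*_e=b_e(x^*)$. Decompose $(x^*,t^*)$ into vertices of $W$. No vertex of height $-\Gamma$ occurs, since $t^*$ is maximal. Let $U$ be the set of binary points that occur.

*Rounding.* Compute an optimal vertex $\lambda$ of the linear program

$$\min\Big\{\Delta(\lambda):\ \lambda\in\mathbb R^U_+,\ \sum_u\lambda_u=1,\ \sum_u\lambda_uu=x^*,\ \sum_u\lambda_uf_K(u)\ge t^*\Big\}. \tag{6}$$

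The objective is affine because the mean is fixed. The support of $\lambda$ has at most $n+2$ points.

If $\Delta(\lambda)\le1/(2\Gamma)$, then (5) yields $\sum_u\lambda_uf(u)\ge z-\frac12$. As $f$ takes integer values, the best point of $U$ is optimal for (1).

Otherwise apply Lemma 3. If it returns a cycle, add the edges of this cycle to $K$ and start a new phase. These edges belong to the core, and at least one of them is new. If it returns $\lambda'$, add the new points to $U$ and solve (6) again. The distribution $\lambda'$ is feasible for the new program, so the optimal value is multiplied by at most $1-1/\kappa$, where $\kappa=(n+2)mn^3$.

Since $\Delta\le mn^2$, a phase ends after $O(\kappa\log(\Gamma mn))$ iterations. The data of (6) consist only of $x^*$, $t^*$, binary points and values of $f_K$, so their size remains polynomial. □

## 5 Proof of the matrix theorem

For a row $r$, put $\rho_r(x)=M_rx+\nu_r$. Associate the literal $x_j$ with an entry $M_{rj}=1$, and the literal $1-x_j$ with an entry $M_{rj}=-1$. At a binary point, $\rho_r$ counts the true literals of the row. Each constraint compares $\rho_r$ with $1$.

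Theorem 3 follows by starting from $M_0$ and adding the other rows one at a time, using the next two propositions.

**Proposition 7.** *Let $M'$ be a row submatrix of $M$, and let $r$ be a further row that occurs in no unbalanced hole of $M$. Then the intersection of $P=Q_I(M')$ with any one of $\rho_r\ge1$, $\rho_r\le1$ and $\rho_r=1$ is an integer polytope.*

*Proof.* Otherwise, the hyperplane $\rho_r=1$ strictly separates the ends of an edge $[u,v]$ of $P$. We may assume that $\rho_r(u)=0$ and $\rho_r(v)\ge2$. Put $d=v-u$. Let $D$ be the support of $d$, and for each row $g$ let $D_g=\{j\in D:M_{gj}\ne0\}$. Then $|D_r|\ge2$, and $M_{rj}d_j=1$ for all $j\in D_r$.

For a row $g$ of $M'$, declare $T\subseteq D_g$ bad if swapping $T$ produces a point that violates the constraint of $g$. The sets $\emptyset$ and $D_g$ are not bad. We claim that, for bad $T$,

$$M_{gi}d_i=-M_{gj}d_j\qquad\text{for all } i\in T,\ j\in D_g\setminus T. \tag{7}$$

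If the violation is $\rho_g=0$, then the literals indexed by $T$ are false at one of $u,v$, and those indexed by $D_g\setminus T$ are false at the other. This gives (7).

If the violation is $\rho_g\ge2$, then the constraint of $g$ ensures $\rho_g(u),\rho_g(v)\le1$. Each literal indexed by $D_g$ is true at $u$ or at $v$. Hence $D_g=\{i,j\}$, with one literal true at $u$ and the other at $v$. Again (7) follows.

Apply Lemma 1, where $A$ consists of one element of $D_r$ and $B=D_r\setminus A$.

In outcome (i), swapping $S$ gives two binary points of $P$, different from $u$ and $v$, with midpoint $(u+v)/2$. This is impossible, because $[u,v]$ is an edge of $P$.

In outcome (ii), the columns $i_0,\dots,i_p$ and the rows $g_1,\dots,g_p,r$ form a hole. Multiply each of its columns $j$ by $d_j$. Since every column has two nonzero entries, this preserves the parity of the number of rows with equal nonzero entries. By (7), only row $r$ has equal nonzero entries afterwards. The hole is thus unbalanced, contrary to the choice of $r$. □

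**Proposition 8.** *In the setting of Proposition 7, appending the constraint of $r$ to a totally dual integral description of $P$ preserves total dual integrality.*

*Proof.* Let $w$ be an integer objective, and assume that the new polytope is nonempty. If it contains a maximizer of $w$ over $P$, give the new row the multiplier $0$.

Otherwise, consider the concave function

$$h(t)=\max\{w^\top x:x\in P,\ \rho_r(x)=t\}.$$

Its domain is an interval with nonnegative integer endpoints that contains $1$, and the new optimal value is $h(1)$.

We claim that $h$ has an integer supergradient $\mu$ at $1$. If $0$ is not in the domain, every sufficiently large integer works. If $0$ is in the domain, Proposition 7 shows that all vertices of $P\cap\{\rho_r\le1\}$ have $\rho_r\in\{0,1\}$. Then $h$ is affine on $[0,1]$, and we can take the integer $\mu=h(1)-h(0)$.

If the constraint is $\rho_r\le1$, all maximizers of $h$ exceed $1$, so $\mu>0$. If it is $\rho_r\ge1$, then $\mu<0$ in the same way. Hence $\mu$ has an admissible sign as a multiplier, and

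$$\max_{x\in P}\ \big(w^\top x-\mu(\rho_r(x)-1)\big)=h(1).$$

This last problem has an integer objective, so it has an integer optimal dual solution. Together with $\mu$, it gives an integer optimal dual solution for the enlarged system. □
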